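# Entailment in Inductive Separation Logic Is EXPTIME-Complete for PCE Right-Hand Sides of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification with Separation Logic (SL) depends on checking entailments between inductively defined predicates. This problem is EXPTIME-complete when both sides are local, and 2EXPTIME-complete when both are progressing, connected and established (PCE). We show that the second exponential is due to the right-hand side alone. For an *arbitrary* left-hand side and a PCE right-hand side of size $r$ and width $w$, an entailment of size $n$ is decidable in time $2^{n^{O(1)}\cdot r^{O(w^2)}}$. The width bounds three features of the right-hand side: the arities, the number of top-level atoms with a quantified root, and the number of heavily shared allocated constants named in the rules. Local systems have width at most two. For each fixed width the problem is EXPTIME-complete. The order $w^2$ is optimal, and dropping establishment or any one of the three bounds makes the problem 2EXPTIME-hard.

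## 1 Introduction

Separation Logic (SL) [16] describes linked data structures by inductive definitions over a separating conjunction. A verifier based on SL must discharge entailments $\varphi\models\psi$, whose two sides play different roles. Typically $\psi$ is a specification written with a few familiar predicates, such as lists and trees. The formula $\varphi$ records what is known about a program state and may be far more complicated.

For unrestricted definitions, entailment is undecidable [1]. It is decidable for rules that are *progressing*, *connected* and *established* (PCE) [11]. Iosif, Rogalewicz and Vojnar [12] reduced the case of two *local* systems, whose pointers all follow a spanning tree, to inclusion of tree automata, and proved it EXPTIME-complete. The full PCE fragment is 2EXPTIME-complete [8, 9, 15].

In this paper we extend the EXPTIME bound of [12] in two ways. On the left we remove every restriction. Rules may have any arity, allocate any number of cells or none, be disconnected, leave pointers dangling and use disequalities. On the right we allow any PCE system of bounded *width* (Definition 2). If the right-hand side is a quantifier-free conjunction of predicate atoms whose rules name no constant but $\mathsf{nil}$, its width is just its largest arity. This covers non-local structures, such as trees with linked leaves, and puts no bound on the number of atoms or free variables. For example, let

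$$\mathsf{Par}_k(\mathbf x,\mathbf y)\;\Leftarrow\;\mathop{\ast}_{i=1}^k x_i\mapsto(y_i)\;\;\Big|\;\;\exists\mathbf z.\ \mathop{\ast}_{i=1}^k x_i\mapsto(z_i)\ast\mathsf{Par}_k(\mathbf z,\mathbf y)$$

build $k$ lists in lockstep. The entailment $\mathsf{Par}_k(c_0,\dots,c_{k-1},c_1,\dots,c_k)\models\mathsf{ls}(c_0,c_k)$, where $\mathsf{ls}$ is the non-empty list segment, has width two for every $k$.

Our method is automata-theoretic. A bottom-up automaton reads a derivation of $\varphi$ and computes the *type* of each subheap, which records all ways of parsing it with the rules of $\psi$. A subheap with $k$ boundary locations can be parsed in exponentially many ways, so the direct bound on the number of types is doubly exponential in $k$. We show that a subheap *of a model of $\psi$* splits into polynomially many pieces, each a single cell or a heap with $O(w)$ non-constant boundary locations. For fixed $w$, such subheaps therefore have only exponentially many types. The algorithm extends each new type to a model of $\varphi$ and tests that model at once. Either it finds a counterexample, or the type is one of these few.

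The running time is $2^{n^{O(1)}\cdot r^{O(w^2)}}$, where $n$ is the size of the entailment, and $r$ and $w$ are the size and width of the PCE system $\psi$ (Theorem 1). The order $w^2$ cannot be improved, even if $\varphi$ is the usual binary tree predicate (Theorem 2). Establishment and all three components of the width are needed (Theorem 3).

*Related work.* Doubly exponential procedures for PCE systems originate in [14, 15]. The closest results are those of Echenim, Iosif and Peltier [9, 10]. They obtain time $2^{2^{O(v^8\log n)}}$ for progressing, connected problems with an established left-hand side, where $v$ is the largest size of a rule or formula on *either* side [10, Thm. 5]. This bound is singly exponential for bounded $v$, but stays doubly exponential when only $\psi$ is fixed. They also prove 2EXPTIME-completeness for progressing left-hand sides and certain non-established right-hand sides. Jansen et al. [13] obtain EXPTIME when all arities are bounded and suitable heap automata are supplied. More recent work treats overlaid structures in nondeterministic doubly exponential time [6], and inclusion in regular sets of series-parallel graphs in EXPTIME [4]. We know of no earlier singly exponential bound for unrestricted left-hand sides against PCE systems.

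Several of our tools are adapted from earlier work. Types are a variant of the abstractions in [9, 14, 15]. Alias-free derivations correspond to the normal structures of [9], and shapes to the base pairs of [5]. The splitting in Section 3.3 is a form of protrusion decomposition [3]. Baste, Sau and Thilikos [2] used such decompositions to reduce a doubly exponential count of equivalence classes in graph minor problems. As in [8], our lower bounds let $\psi$ describe the faulty computations of an alternating machine.

## 2 Definitions

### 2.1 Stores, Heaps, and States

Let $Loc$ be a countably infinite set of locations. A *term* is a variable or a constant. There are finitely many constants. They stand for the free variables of an entailment and include $\mathsf{nil}$.

A *state* $(s,h)$ consists of a *store* $s$, mapping constants to locations, and a *heap* $h$. The heap is a finite partial map from locations to non-empty tuples of locations, with $s(\mathsf{nil})\notin dom(h)$. A pair $(\ell,h(\ell))$ is a *cell* with *address* $\ell$ and *fields* $h(\ell)$. We write $loc(h)$ for the set of all addresses and fields of $h$.

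A *renaming over* $B\subseteq Loc$ is a permutation of $Loc$ that fixes $B$ pointwise. We use freely that every injection between finite sets of locations extends to a permutation.

### 2.2 Inductive Definitions

A *rule* has the form

$$P(x_1,\dots,x_j)\Leftarrow\exists\mathbf z.\ \Sigma\ast P_1(\mathbf t_1)\ast\dots\ast P_k(\mathbf t_k)\wedge\Pi .$$

Here $\Sigma$ is a possibly empty separating conjunction of points-to atoms $t\mapsto(\mathbf t)$, and $\Pi$ is a conjunction of equalities and disequalities between terms. The atoms $P_i(\mathbf t_i)$ are the *calls* of the rule. A *rooted system* is a finite set of rules with a nullary *top predicate* that is never called. The rules of this predicate are the *top rules*. A rooted system thus represents a disjunction of existentially quantified symbolic heaps, together with their definitions.

Fix a store $s$. A *fact* is a predicate applied to locations. An *instance* of a rule assigns locations, its *values*, to the variables of the rule. It must satisfy $\Pi$, and the addresses in $\Sigma$ must differ from each other and from $s(\mathsf{nil})$. An instance has a *head* fact, a list of called facts and a set of cells. Renamings that fix $s(\mathsf{nil})$ and the values of the rule's constants map instances to instances.

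A *derivation* is a finite tree of instances in which the heads of the children of each node are its calls, and all cells have distinct addresses. Its *heap* consists of these cells, and its *head* is that of its topmost node. It is *complete* if this node instantiates a top rule. We write $(s,h)\models\varphi$ if $h$ is the heap of a complete derivation of $\varphi$. This is the usual least fixpoint semantics. The entailment $\varphi\models\psi$ holds if every model of $\varphi$ is a model of $\psi$.

Sizes count occurrences of symbols. Throughout, $r=|\psi|\ge2$ and $n=|\varphi|+|\psi|$.

### 2.3 Right-Hand Sides and Their Width

The first argument of a call or fact is its *root*.

**Definition 1.** A rooted system $\psi$ is *PCE* if the following hold.

- *Progress.* Top rules contain no points-to atom. Every other rule contains exactly one, and its address is $x_1$.
- *Connectivity.* In a non-top rule, the root of every call is a field of that atom.
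- *Establishment.* For every store and every complete derivation with heap $h$, each location of $loc(h)\setminus dom(h)$ is the value of a constant of $\psi$ or a value of the top instance.

The usual establishment condition requires the existential variables of non-top rules to be allocated, and so implies ours. A top-level points-to atom can be wrapped in a new predicate. Disequalities are unrestricted.

A constant is *global* if it is $\mathsf{nil}$ or occurs in a non-top rule of $\psi$. A *hub* of a state is an allocated value of a global constant that is a field of more than $r$ cells. A call in a top rule is *floating* if its root is a variable.

**Definition 2.** The *width* of $\psi$ is the least $w\ge1$ such that:

- (W1) every predicate of $\psi$ has at most $w$ parameters;
- (W2) every top rule has at most $w$ floating calls;
- (W3) every model of $\psi$ has at most $w$ hubs.

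Clearly $w\le r$. Condition (W3) holds if the non-top rules name at most $w$ constants other than $\mathsf{nil}$. In particular, it is vacuous when free variables reach the rules only as parameters.

*Example 1.* Every quantifier-free separating conjunction of atoms $\mathtt{DLL}$ (doubly-linked lists) and $\mathtt{TLL}$ (trees with linked leaves), defined as in [12], has width at most four.

*Example 2.* By a local system we mean, as in the completeness proof of [12], one whose models are local and whose automaton uses canonical tiles only. A canonical tile has one cell. Each port variable denotes the address of that cell or of the neighbour at that port. Each child is pointed to, and each field is one of these addresses or a constant.

We can therefore turn every automaton state into a binary predicate, whose parameters are the addresses of a cell and of its parent. The result is a PCE system of linear size with one call per top rule. In a local state, a cell is pointed to only by itself, its parent and its children, so there are no hubs. The width is at most two.

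## 3 Fragments and Their Types

Fix a PCE system $\psi$ of width $w$ and a store $s$. Let $N$ be the set of values of all constants, and $G\subseteq N$ that of the global ones. Let $\lambda\le w$ be the largest number of floating calls in a top rule. We also fix $A\subseteq G$, the set of global values that the whole heap will allocate.

A *fragment* is a pair $(h,B)$, where $h$ is a heap with $dom(h)\cap G\subseteq A$ and the *boundary* $B\supseteq G$ is a finite set of locations. Its *interior* is $loc(h)\setminus B$.

### 3.1 Runs and Types

A *run* on $h$ assigns to each $\ell\in dom(h)$ an instance $\pi(\ell)$ of a non-top rule of $\psi$, with cell $(\ell,h(\ell))$, such that:

- (R1) no two calls in the run have the same root;
- (R2) a call with root $\ell'\in dom(h)$ is the head of $\pi(\ell')$;
- (R3) the relation "$\pi(\ell)$ has a call with root $\ell'$" is acyclic.

A run arranges $dom(h)$ as a forest. Its *entries* are the heads of the topmost nodes, and its *exits* are the calls whose roots lie outside $dom(h)$. Its *profile* $p$ consists of the entries, the exits, and the map sending each exit to the entry above it. Let $val(p)$ be the set of locations occurring in $p$.

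A profile is *$B$-admissible* if the root of every exit lies in $(B\setminus G)\cup A$, and at most $\lambda$ entries have their root outside $B$.

**Definition 3.** The *type* $\tau(h,B)$ has two components. The first is $dom(h)\cap B$. The second is the set of pairs $(p,F)$ such that $p$ is $B$-admissible, $F\subseteq val(p)\setminus B$, and for some renaming $\theta$ over $B$,

$$\theta(h)\text{ has a run with profile }p\qquad\text{and}\qquad val(p)\cap loc(\theta(h))\subseteq B\cup F .$$

We write $(p,F)\in\tau(h,B)$ for membership in the second component. The set $F$ flags the locations of $p$ that may be interior.

Renaming $h$ over $B$ does not change its type, and the second component is a union of orbits under renamings over $B$. An admissible profile has at most $|B|+\lambda$ entries and $|B|$ exits. A type can thus be stored, one representative per orbit, in space $2^{(|B|+r)^{O(1)}}$.

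**Lemma 1.** Whether $(s,h)\models\psi$ can be decided from $\tau(h,N)$ in time $2^{(|N|+r)^{O(1)}}$.

*Proof.* We claim that $(s,h)\models\psi$ iff some $(p,F)\in\tau(h,N)$ has no exits and the calls of some top instance list its entries without repetition.

Removing the top node of a complete derivation gives a run with such a profile. The profile is admissible, because an entry with root outside $N$ comes from a floating call. Conversely, placing the top instance above the run gives a complete derivation with heap $\theta(h)$, and renamings over $N$ preserve models.

To test the condition, enumerate the top instances with values in $N\cup val(p)$ and $r$ further locations. ∎

### 3.2 Composition

A fragment $(h,B)$ is a *composition* of $(h_1,B_1),\dots,(h_k,B_k)$ if $h$ is the disjoint union of the $h_i$, and their interiors $I_i$ are disjoint from each other and from $U=B\cup B_1\cup\dots\cup B_k$.

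**Lemma 2.** The type of a composition is determined by $B$, the sets $B_i$ and the types $\tau(h_i,B_i)$. It can be computed from them in time $2^{(|U|+k+r)^{O(1)}}$.

*Proof.* Let $D_i=dom(h_i)\cap B_i$, which equals $dom(h_i)\cap U$. The first component of $\tau(h,B)$ is $B\cap\bigcup_iD_i$.

Call $B_i$-admissible profiles $p_i$, for $1\le i\le k$, *compatible* if:

- their exits have pairwise distinct roots;
- every exit with root in some $D_j$ is an entry of $p_j$, in which case we call it *matched*;
- the edges from each entry to the matched exits below it form no cycle.

Their *gluing* has the unmatched entries and the unmatched exits. The entry above an exit is found by following these edges backwards.

Suppose that $\pi_i$ is a run on $h_i$ with profile $p_i$, for each $i$. A call of $\pi_i$ with root in $dom(h_j)$, $j\ne i$, is an exit of $\pi_i$, so its root lies in $D_j$. In the union of the runs, this call satisfies (R2) and shares its root with no call of $\pi_j$ exactly when it is an entry of $p_j$. Any other violation of (R1) involves two exits, and any cycle passes through matched exits. Hence:

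$(\ast)$ *The union of the $\pi_i$ is a run iff the $p_i$ are compatible, and its profile is then their gluing.*

Let $\mathcal C$ be the set of pairs $(p,F)$, with $p$ $B$-admissible and $F\subseteq val(p)\setminus B$, for which there are $(p_i,F_i)\in\tau(h_i,B_i)$ such that:

- (a) the $F_i$ are disjoint from each other and from $U$;
- (b) the $p_i$ are compatible, with gluing $p$;
- (c) $val(p)\cap(U\cup\bigcup_iF_i)\subseteq B\cup F$.

We show that the second component of $\tau(h,B)$ is the closure of $\mathcal C$ under renamings over $B$.

"$\subseteq$" Let $(p,F)\in\tau(h,B)$. After a renaming over $B$, the heap $h$ itself has a run $\pi$ with profile $p$, and $val(p)\cap loc(h)\subseteq B\cup F$. After a further renaming over $B\cup loc(h)$, we also have $val(p)\cap U\subseteq B\cup loc(h)$. The restriction of $\pi$ to $h_i$ is a run. We check that its profile $p_i$ is $B_i$-admissible.

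Let $\ell$ be the root of an exit of $p_i$. By connectivity, $\ell\in loc(h_i)$. Either $\ell$ is allocated in another $h_j$, or it is the root of an exit of $p$. In both cases $\ell\notin I_i$ and $\ell\notin G\setminus A$, as required. Next, an entry of $p_i$ with root outside $B_i$ has its root in $I_i$. No other $h_j$ points to this root, so by connectivity it is an entry of $p$ with root outside $B$. There are at most $\lambda$ such entries.

Put $F_i=val(p_i)\cap I_i$. Then $(p_i,F_i)\in\tau(h_i,B_i)$ and (a) holds. Condition (b) follows from $(\ast)$. The left side of (c) is contained in $val(p)\cap(B\cup loc(h))$, hence in $B\cup F$.

"$\supseteq$" Let $(p,F)\in\mathcal C$, and let $\theta_i$ witness $(p_i,F_i)\in\tau(h_i,B_i)$. Compose $\theta_i$ with a renaming over $B_i\cup val(p_i)$ that makes all other locations of $\theta_i(h_i)$ fresh. Here fresh means outside $U$, outside every $val(p_j)$, and different for different $i$.

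The interior of $(\theta_i(h_i),B_i)$ now consists of fresh locations and members of $F_i$. By (a), these interiors are disjoint from each other and from $U$. So a single renaming $\theta$ over $U$ agrees with each $\theta_i$ on $I_i$, and $(\theta(h),B)$ is a composition of the fragments $(\theta_i(h_i),B_i)$. By $(\ast)$, $\theta(h)$ has a run with profile $p$. No fresh location occurs in $p$, so (c) gives $val(p)\cap loc(\theta(h))\subseteq B\cup F$.

Finally, a tuple $(p_i,F_i)_{i\le k}$ has polynomial size. All such tuples can be enumerated, up to renaming over $U$, within the stated time. ∎

### 3.3 Viable Fragments

**Definition 4.** A fragment $(g,B)$ is *viable* if $g\subseteq h$ for some heap $h$ such that

$$(s,h)\models\psi,\qquad dom(h)\cap G=A,\qquad loc(g)\cap loc(h\setminus g)\subseteq B .$$

It is *narrow* if $|B\setminus G|\le2w$, $dom(g)\cap G=\emptyset$ and $|loc(g)\cap A|\le w$.

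The next lemma is the main step. It cuts a viable fragment along a derivation of $\psi$, regardless of how $\varphi$ built the fragment.

**Lemma 3.** Every viable fragment $(g,B)$ is a composition of $O(r|B|+r^3)$ fragments. Each of them is either narrow, or a single cell $g_i$ with at most $r$ fields and boundary $G\cup loc(g_i)$.

*Proof.* Take $h$ as in Definition 4 and a complete derivation of $\psi$ with heap $h$. Identify its non-top nodes with their addresses. They form a forest on $dom(h)$ in which each node has at most $r$ children, all of them among its fields. *Mark* every node that

1. belongs to $B$, or
2. is a value of the top instance or of a constant of $\psi$, or
3. has a field in $A$ that is not a hub.

There are $O(|B|+r^2)$ such nodes. They include the topmost node of every tree, by item 2. Now also mark the lowest common ancestor of any two marked nodes of the same tree. This at most doubles their number, and the resulting set is closed under lowest common ancestors.

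Let $K$ be a connected component of unmarked nodes, and $h_K$ the restriction of $h$ to $K$. The topmost node $u$ of $K$ has a marked parent, so there are $O(r|B|+r^3)$ components. At most one marked node $v$ has its parent in $K$, since the lowest common ancestor of two such nodes would lie in $K$. Let $Y_K$ be the set of arguments of the heads of $u$ and, if it exists, $v$. Then $|Y_K|\le2w$.

*Claim. Every $\ell\in loc(h_K)\setminus(G\cup Y_K)$ belongs to $K$ and occurs in no cell outside $K$.*

To see this, replace $\ell$ by a fresh location $\ell'$ in the instances at the nodes of $K$, and nowhere else. They remain instances because $\ell\notin G$. The facts on the edges that leave $K$ are unchanged because $\ell\notin Y_K$. Addresses remain distinct. We obtain a complete derivation with the same top instance and a new heap $h'$.

The fresh location $\ell'$ occurs in $h'$, so by establishment it is allocated. Hence $\ell\in K$, and $\ell$ is not allocated in $h'$. As $\ell$ is unmarked, it is not a value of the top instance or of a constant of $\psi$. By establishment again, $\ell\notin loc(h')$. The cells outside $K$ are the same in $h$ and $h'$, which proves the claim.

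Every component lies inside $dom(g)$ or is disjoint from it. Otherwise it would contain a parent and a child on different sides. The child would belong to $loc(g)\cap loc(h\setminus g)\subseteq B$ and so be marked.

Split $g$ into its marked cells and the heaps $h_K$ with $K\subseteq dom(g)$. Give the cells the stated boundaries, and give $h_K$ the boundary $G\cup(Y_K\cap loc(h_K))$. The single cells have empty interior. By the claim, an interior location of $h_K$ is unmarked, hence outside $B$, and it occurs in no other piece, hence in no other boundary. So $(g,B)$ is a composition of the pieces.

Finally, $K$ avoids $G\subseteq B$. By item 3, every location of $A$ that occurs in $h_K$ is a hub, and there are at most $w$ hubs. Thus the piece $h_K$ is narrow. ∎

**Lemma 4.** The viable fragments with a given boundary $B$ have at most $2^{|B|^2\cdot r^{O(w^2)}}$ types.

*Proof.* First consider narrow fragments with a given boundary $B'$. A profile in the type of such a fragment has at most $2w+\lambda\le3w$ entries. The roots of its exits are distinct, occur in the heap, and lie in $(B'\setminus G)\cup A$. So it has at most $3w$ exits.

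Up to renaming over $B'$, a pair $(p,F)$ is therefore described by:

- at most $6w$ predicate symbols;
- at most $6w^2$ arguments, taken from $B'$ and $6w^2$ additional names;
- a flag for each argument;
- a map from exits to entries.

Since $|B'|\le3r$ and $w\le r$, there are $r^{O(w^2)}$ orbits. Hence narrow fragments with boundary $B'$ have at most $2^{r^{O(w^2)}}$ types.

Now decompose a viable $(g,B)$ into at most $M=O(r|B|+r^3)$ pieces, by Lemma 3. After a renaming over $B$, all their boundaries lie in a fixed set $V\supseteq B$ with $|V|=|B|+2rM$. Describe each piece either by its only cell, or by its boundary and its type. This takes $O(r\log|V|)+r^{O(w^2)}$ bits. By Lemma 2, these descriptions determine $\tau(g,B)$. Their total length is at most $|B|^2\cdot r^{O(w^2)}$. ∎

The decomposition comes from one derivation of $\psi$, but the types of the pieces account for all runs. The algorithm never needs to find the decomposition.

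## 4 From Inductive Definitions to Tree Automata

Let $\varphi$ be an arbitrary rooted system. We add $r$ *spare* constants that occur in neither $\varphi$ nor $\psi$. This does not affect the entailment. The set $N$ now includes their values.

### 4.1 Elimination of Aliases

A derivation is *alias-free* if the following holds for each node $u$. Every location outside $N$ that is a value both inside and outside the subtree at $u$ is an argument of the head of $u$.

**Lemma 5.** If $\varphi\not\models\psi$, then some state that violates $\psi$ has an alias-free complete derivation of $\varphi$.

*Proof.* Let $(s,h)$ be a counterexample, with a derivation $\delta$ of $\varphi$. Let $N_0$ be the set of values of the non-spare constants. Consider the pairs $(u,\ell)$ where $\ell\notin N_0$ is a value at node $u$. Link $(u,\ell)$ and $(v,\ell)$ if $v$ is a child of $u$ and $\ell$ is an argument of the head of $v$. Call the connected components *threads*. A thread is *loose* if it supplies a field of some cell but no address.

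For a finite set $L\supseteq N_0$, obtain $\delta_L$ by giving a separate fresh location to every thread whose location is not in $L$. At each node this change is injective and fixes $N_0$. Calls still agree with heads, and addresses remain distinct. So $\delta_L$ is a derivation. It is alias-free when $N=L$, because threads are connected.

Suppose there are more than $r$ loose threads. Then more than $r$ unallocated locations outside $N_0$ occur in the heap of $\delta_{N_0}$. By establishment, this heap violates $\psi$. Give all spare constants the value $s(\mathsf{nil})$.

Otherwise, choose the values of the spare constants so that $N$ consists of $N_0$ and the locations of the loose threads. Let $\ell\in loc(h)\setminus N$. Any thread that has location $\ell$ and occurs in a cell is not loose, so it supplies the address $\ell$. There is thus exactly one such thread. It follows that the heap of $\delta_N$ is a renaming of $h$ over $N$, and it violates $\psi$. ∎

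### 4.2 Items and Shapes

Fix $s$ and $A\subseteq G$. Let $Z$ consist of $N$ and $n$ further locations. For a fact $f$ of $\varphi$ with arguments in $Z$, let $B_f$ consist of $N$ and these arguments.

An *item* is a pair $(f,\tau)$, where $\tau$ is a type with boundary $B_f$. A *realization* of it is an alias-free derivation with head $f$ and heap $h$, such that $(h,B_f)$ is a fragment of type $\tau$.

The items are the states of a deterministic bottom-up tree automaton. Its letters are the instances of rules of $\varphi$ with values in $Z$. Let a letter $\rho$ have head $f$, calls $f_1,\dots,f_k$ and cells $h_0$. Let $B_0$ consist of $N$ and the values of $\rho$. Given items $(f_i,\tau_i)$, write $D_i$ for the first component of $\tau_i$. The transition

$$\rho\big((f_1,\tau_1),\dots,(f_k,\tau_k)\big)\to(f,\tau)$$

exists if $dom(h_0),D_1,\dots,D_k$ are pairwise disjoint and $dom(h_0)\cap G\subseteq A$. The type $\tau$, with boundary $B_f$, is computed by Lemma 2 from $\tau(h_0,B_0),\tau_1,\dots,\tau_k$. We find $\tau(h_0,B_0)$ by enumerating the runs on $h_0$ up to renaming. One transition therefore costs time $2^{n^{O(1)}}$.

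**Lemma 6.**

1. If the sources of a transition have realizations $\delta_i$, its target has a realization whose immediate subderivations are renamings of the $\delta_i$ over $N$.
2. An item is reachable iff it has a realization.

*Proof.* (1) Rename the values of each $\delta_i$ outside $B_{f_i}$ to fresh locations, different for different $i$. Place the results below $\rho$. The addresses that are not fresh are those in $dom(h_0),D_1,\dots,D_k$, so all addresses are distinct.

A location outside $N$ that the $i$-th subderivation shares with the rest is an argument of $f_i$. In particular, it is a value at the topmost node of that subderivation. Alias-freeness therefore follows from that of the $\delta_i$. The new heap is a composition of $(h_0,B_0)$ and the renamed heaps, so its type is $\tau$ by Lemma 2.

(2) Reachable items have realizations by (1). For the converse, use induction on the height of a realization of $(f,\tau)$. After a renaming over $B_f$, its topmost instance is a letter $\rho$. Its immediate subderivations, with heaps $h_i$, realize the items $(f_i,\tau(h_i,B_{f_i}))$. These are reachable by induction, and $\rho$ has a transition on them.

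By alias-freeness, the interiors of the $(h_i,B_{f_i})$ are disjoint from each other and from $B_0$, which contains all the boundaries. By Lemma 2, the target of the transition is $(f,\tau)$. ∎

The *shape* of $(f,\tau)$ is $(f,D)$, where $D$ is the first component of $\tau$. The existence of a transition and the shape of its target depend only on the letter and the shapes of the sources. So the shapes form a tree automaton of size $2^{n^{O(1)}}$, whose runs lift to runs on items. A shape $(f,D)$ is *final* if $f$ is the top predicate and $D\cap G=A$. It is *useful* if it occurs in a run ending in a final shape.

By the standard reachability computations, we find the useful shapes in time $2^{n^{O(1)}}$. Within the same bound we choose, for each useful shape $\sigma$:

- one reachable item of shape $\sigma$, its *representative*;
- a sequence of transitions between useful shapes that leads from $\sigma$ to a final shape, where each transition takes the preceding shape at a designated argument.

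The sequence repeats no shape and is empty if $\sigma$ is final. The *completion* of an item of shape $\sigma$ is obtained by applying this sequence to the item, with representatives at all other arguments. It is computable in time $2^{n^{O(1)}}$.

### 4.3 Saturation

**Algorithm 1.** For each store $s$, up to permutation of $Loc$, and each $A\subseteq G$:

1. Compute the useful shapes, and set $R\leftarrow\emptyset$.
2. While some transition with all sources in $R$ has a target $\iota\notin R$ of useful shape:
   - if the completion of $\iota$ fails the test of Lemma 1, return *no*;
   - otherwise add $\iota$ to $R$.

If all these loops finish, return *yes*.

We can now state the main result.

**Theorem 1.** *Let $\varphi$ be an arbitrary rooted system, and let $\psi$ be a PCE system of size $r$ and width $w$. Algorithm 1 decides $\varphi\models\psi$ in time*

$$2^{\,n^{O(1)}\cdot\, r^{O(w^2)}},$$

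*where $n=|\varphi|+|\psi|$ and the hidden constants are absolute. The algorithm does not need to know $w$.*

*Proof.* [Correctness] Suppose that the answer is *no*. The rejected completion is reachable, so by Lemma 6 it has a realization. Its heap is a model of $\varphi$, and by Lemma 1 it is not a model of $\psi$.

Conversely, suppose that $\varphi\not\models\psi$. Take $(s,h)$ from Lemma 5 and put $A=dom(h)\cap G$. By Lemma 6, some run reaches the item formed by the top predicate and $\tau(h,N)$. This item has final shape, so all items of the run have useful shapes. If the loop for $(s,A)$ finished, they would all be in $R$. But the last one is its own completion and fails the test. Hence the answer is not *yes*.

[Complexity] Let $\iota=(f,\tau)$ be added to $R$, and let $\delta'$ be a realization of $\iota$ with heap $g$. Apply Lemma 6(1) along the chosen sequence of transitions. This gives a realization $\delta$ of the completion that contains a renaming of $\delta'$ over $N$. After the inverse renaming, $\delta$ contains $\delta'$ itself.

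Let $h$ be the heap of $\delta$. It satisfies $\psi$ because the test succeeded, and $dom(h)\cap G=A$ because the completion has final shape. Alias-freeness gives $loc(g)\cap loc(h\setminus g)\subseteq B_f$. So $(g,B_f)$ is viable.

There are $2^{n^{O(1)}}$ facts $f$, and $|B_f|=O(n)$. By Lemma 4, at all times

$$|R|\le2^{n^{O(1)}\cdot r^{O(w^2)}}.$$

Each iteration examines at most $2^{n^{O(1)}}(|R|+1)^n$ transitions and computes one completion. Each iteration but the last enlarges $R$. There are $2^{O(n\log n)}$ choices of $(s,A)$. Termination and the time bound follow. ∎

## 5 Complexity

**Corollary 1.** *For every fixed $w\ge1$, entailment with an arbitrary left-hand side and a PCE right-hand side of width at most $w$ is EXPTIME-complete.*

*Proof.* The upper bound is Theorem 1. The hardness proof of [12, Thm. 3] reduces inclusion of tree automata to entailments $P_1(c)\models P_2(c)$. Its rules are PCE, have unary predicates and name no constant but $\mathsf{nil}$. They therefore have width one. ∎

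By Example 2, the EXPTIME bound for local systems is contained in the case $w=2$.

For the lower bounds, let $\mathsf T$ be the binary tree predicate. It has four rules, in which each of the two fields of $x$ is either $\mathsf{nil}$ or an existential variable $z$ with a call $\mathsf T(z)$. We identify the heaps of $\mathsf T(c)$ with the finite non-empty prefix-closed subsets of $\{0,1\}^*$. We use the fact that alternating space $O(S)$ equals deterministic time $2^{O(S)}$, for $S$ at least logarithmic [7].

**Lemma 7.** Fix an alternating Turing machine $\mathcal M$. Let $\xi$ be an input, and let $m\ge2$ and $a,b\ge1$ be such that $\mathcal M$ uses at most $m^{ab}-2$ tape cells on $\xi$. One can build a PCE system $\psi$ such that $\mathsf T(c)\models\psi$ iff $\mathcal M$ does not accept $\xi$. The system has arity at most $a+2$, at most $2b+3$ floating calls per top rule, and no hubs. The construction takes time $O((m+ab+|\xi|)^{c_0})$, for an absolute constant $c_0$.

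*Proof.* [Encoding] Put $k=ab$. Configurations have length $m^k$, and their first and last symbols stay blank. We may assume that each non-halting configuration has two successors, numbered $e=0,1$. A symbol at an inner position of successor $e$ is a function $\mu_e(\alpha,\beta,\gamma)$ of the three old symbols centred at that position.

We write a configuration by preceding its $j$-th symbol with the *index* $\langle j\rangle$, which consists of $k$ digits in base $m$. A *trace* is a word

$$C_0\,\#_0\,e_0\;C_1\,\#_1\,e_1\cdots C_l .$$

Here $C_0$ is initial and $C_l$ is accepting. For $i<l$, the configuration $C_i$ is non-halting, the marker $\#_i\in\{\#_\exists,\#_\forall\}$ gives its kind, and $C_{i+1}$ is its successor number $e_i$. Each $e_i$ is written as one bit. All other letters are coded by binary blocks of one fixed length, so decoding from the left is unique.

Call a tree *good* if its maximal words are traces and each of its words that ends with $\#_\forall$ has two children. If $\mathcal M$ accepts, the prefixes of the traces of an accepting computation tree form a good tree. Conversely, in a good tree every non-final existential configuration is followed by a successor, and every non-final universal one by both. Induction from the leaves shows that $\mathcal M$ accepts.

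A tree fails to be good iff it has one of the following faults.

- (F1) A word ending with $\#_\forall$ has fewer than two children.
- (F2) A maximal word violates a requirement on traces other than the successor relation.
- (F3) Some word decodes as $v_1\langle j\rangle v_2\langle j\rangle\beta'$, with the same index twice. Here $v_1$ ends with a symbol $\alpha$, and $v_2$ starts with $\beta\langle\cdot\rangle\gamma$ and contains exactly one marker, followed by the bit $e$. Moreover, $\beta'\neq\mu_e(\alpha,\beta,\gamma)$.

The words in (F1) and (F2) are recognized by nondeterministic word automata of polynomial size. In particular, to detect a wrong increment of an index, an automaton guesses a digit position. It remembers that digit and whether all less significant digits are $m-1$, and then checks the next index. For fixed $\alpha,\beta,\gamma,e,\beta'$, the factors $v_1$, $v_2$ and $\beta'$ in (F3) also have automata of polynomial size.

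[Rules] Take constants $d_0,\dots,d_{m-1}$ and parameters $\mathbf u=(u_1,\dots,u_a)$. Consider a word automaton over $\{0,1\}$ whose transitions may carry a guard $\Pi$ of the form $u_i=d_j$. A transition from $q$ to $q'$ reading $0$ gives the rules

$$\begin{aligned}S_q(x,y,\mathbf u)&\Leftarrow\exists z.\ x\mapsto(z,\mathsf{nil})\ast S_{q'}(z,y,\mathbf u)\wedge\Pi,\\ S_q(x,y,\mathbf u)&\Leftarrow\exists z,z'.\ x\mapsto(z,z')\ast S_{q'}(z,y,\mathbf u)\ast\mathsf T(z')\wedge\Pi .\end{aligned}$$

For a transition reading $1$, swap the fields. If $q'$ is final, also add the variants in which $z$ is replaced by $y$ and the call of $S_{q'}$ is omitted. The predicate of the initial state then describes a *segment*: a tree at $x$ with a hole at $y$, such that the path to the hole spells a non-empty accepted word.

A top rule chains segments, starting at $c$, and fills the last hole with a tree. For (F1) and (F2) we use one segment. The hole is filled by a variant of $\mathsf T$ whose first cell has fewer than two children, or no children, respectively. A separate top rule covers the tree with one cell.

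For (F3), cut each of the two indices into $b$ chunks of $a$ digits. Use one segment for each chunk and one for each of $v_1,v_2,\beta'$. When a chunk automaton finishes reading its $i$-th digit, and that digit is $j$, it imposes $u_i=d_j$. Corresponding chunks of the two indices receive the same tuple $\mathbf u$, which is quantified in the top rule. This top rule has $2b+4$ calls, one of them rooted at $c$.

The resulting system is PCE. Its models are trees, so they have no hubs. Under every store, every faulty tree satisfies it. Under a store that is injective on the $d_j$, the shared tuples force the two indices to be equal, so no good tree satisfies it. Hence $\mathsf T(c)\models\psi$ iff there is no good tree. ∎

**Theorem 2.** *There is $\varepsilon>0$ such that, for every $w\ge5$, no deterministic algorithm decides in time $O(2^{n^{\varepsilon w^2}})$ the entailments $\mathsf T(c)\models\psi$ with $\psi$ PCE and of width at most $w$.*

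*Proof.* Put $a=b=\lfloor(w-3)/2\rfloor$, so that $a\ge w/6$. Take a language decidable in time $O(2^{|\xi|^{a^2}})$. Its complement is accepted in alternating space $O(|\xi|^{a^2})$. Lemma 7, with $m=O(|\xi|)$, reduces the language to entailments of width at most $w$ and size $O(|\xi|^{c_0})$.

For $\varepsilon=1/(72c_0)$, an algorithm as in the statement would decide every such language in time $2^{O(|\xi|^{a^2/2})}$. This contradicts the time hierarchy theorem. ∎

**Theorem 3.** *Consider entailments whose right-hand side is PCE and satisfies (W1)–(W3) for $w=3$. If any one of (W1), (W2), (W3) and establishment is dropped, the problem becomes 2EXPTIME-hard. For (W1) and (W2), this holds with the fixed left-hand side $\mathsf T(c)$.*

*Proof.* We reduce from alternating exponential space, so $m=2$ and $k$ is polynomial in $|\xi|$.

[Without (W2)] Apply Lemma 7 with $a=1$ and $b=k$.

In the other cases we compare the indices differently. Replace each chain of segments by one unguarded automaton for the concatenation. Its final transitions call the closing tree predicate on $z$. This removes the parameters $y,\mathbf u$ and all floating calls.

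The automaton for (F3) now makes *claims*. It claims $(i,e)$ when it reads digit $e$ at position $i$ of the first index. It claims $(i,1-e)$ when it reads digit $e$ at position $i$ of the second. The claims are made at $2k$ distinct cells. The indices are equal iff no pair is claimed twice, that is, iff every pair is claimed exactly once.

[Without (W1)] Quantify variables $u_{i,e}$ in the top rule and pass them along the path. Express a claim by the equality $x=u_{i,e}$. Since addresses are distinct, these equalities are satisfiable iff no pair is claimed twice.

[Without (W3)] On both sides, give every tree cell $2k$ further fields, holding constants $d_{i,e}$. Add the cells $d_{i,e}\mapsto(\mathsf{nil})$ to the left-hand side. On the right, define $\mathsf{One}(x)\Leftarrow x\mapsto(\mathsf{nil})$, and express a claim by the call $\mathsf{One}(d_{i,e})$. The top rules for (F1) and (F2) make all $2k$ of these calls themselves. Each added cell must be derived exactly once, which enforces the condition on claims. The system is PCE, has arity one and has no floating calls.

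[Without establishment] In the non-top rules of the last right-hand side, replace the $d_{i,e}$ by existential variables. In a model of the left-hand side, the fields force these variables to take their former values. So the entailment is unchanged. Progress and connectivity are kept, and $\mathsf{nil}$ is now the only global constant, so there are no hubs. ∎

*Remark.* In the case without (W1), unfold the top rules once. The resulting rules meet the syntactic restrictions of [12], and all their models are plain trees. The EXPTIME bound for local systems therefore depends on the canonical tiles of Example 2. It does not follow from connectivity and locality of the models alone.

## 6 Conclusion

Entailment against a PCE system is singly exponential in the left-hand side, which may be any inductive system. The second exponential is governed by the width of the right-hand side, and the exponent of $r$ in our bound has the optimal order $w^2$. The procedure has not been implemented. Since it stores types explicitly, a practical version would probably need a symbolic representation of them.
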